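# Convergence of SparseNet: A Short Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

We revisit the convergence theorem of Mazumder, Friedman, and Hastie for coordinate descent with nonconvex penalties. The theorem cannot be proved at its printed strength, because it is false: we construct a smooth concave penalty and a six-variable problem that satisfy all its hypotheses, yet the iterates do not converge. For MC+, SCAD, and the LASSO we prove convergence, at a geometric rate, by a short linear-algebra argument. It needs no Kurdyka–Łojasiewicz theory, no rank condition, and no assumption that the iterates are bounded. We also prove convergence for the convex penalties and log-penalties allowed by the theorem, and for every allowed penalty on almost every dataset.

KEY WORDS: Coordinate descent; LASSO; MC+; Nonconvex optimization; SCAD.

## 1. INTRODUCTION

Given a response $y\in\mathbb R^n$ and a design $X=[x_1,\dots,x_p]$ with centered columns of unit length, penalized least squares minimizes

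$$Q(\beta)=\tfrac12\|y-X\beta\|^2+\sum_{j=1}^pP(\beta_j),\qquad P(t)=\rho(|t|).\tag{1}$$

From an arbitrary starting point $\beta^0$, coordinate descent computes

$$\beta_j^{k}=\arg\min_u Q(\beta_1^{k},\dots,\beta_{j-1}^{k},u,\beta_{j+1}^{k-1},\dots,\beta_p^{k-1}),\qquad j=1,\dots,p.\tag{2}$$

This is the inner loop of the *SparseNet* algorithm of Mazumder, Friedman, and Hastie (2011), henceforth MFH. Their main result, theorem 4, assumes that $\rho$ is twice differentiable, that $\rho'$ is nonnegative and bounded, and that $\inf\rho''>-1$. It asserts that the univariate problems in (2) are strictly convex and that the whole sequence $\beta^k$ converges to a minimum. Their lemma A.1 defines a minimum as a point where all directional derivatives of $Q$ are nonnegative.

The published proof shows that the steps are square-summable, and infers that the sequence is bounded and has a unique limit point. Square-summability implies neither. The simplest repair we know, by Jiao et al. (2021), treats MC+ and SCAD. It invokes two results from Kurdyka–Łojasiewicz (KL) theory and assumes that a limit point exists.

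This article does three things.

1. It gives a short, self-contained convergence proof for piecewise-quadratic penalties, including MC+ and SCAD, with no additional assumption. The whole proof is Lemma 1 and Section 3.1.
2. It shows that the printed theorem is false, so no proof at full strength exists.
3. It recovers the rest of the theorem. Under the printed hypotheses the iterates are always bounded, and every limit point is a minimum in the sense of MFH. The sequence converges for almost all data, and for all data if the penalty is convex or logarithmic.

Section 2 analyzes one sweep, and Section 3 states the convergence results and proves the main cases. Section 4 describes what fails, and Section 5 discusses earlier work. The remaining proofs are in the Appendix.

## 2. PENALTIES AND COORDINATE UPDATES

Call the penalty *admissible* if $\rho\in C^1[0,\infty)$, $\rho'\ge0$, and $\rho'(t)+\kappa t$ is nondecreasing for some $\kappa\in[0,1)$. We assume this throughout. The hypotheses of MFH imply it by the mean value theorem. It also holds for MC+ with $\gamma>1$ and SCAD with $\gamma>2$, which are not twice differentiable at their knots.

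Let $\partial P(t)=\{P'(t)\}$ for $t\ne0$, and $\partial P(0)=[-\rho'(0),\rho'(0)]$. The graph of $\partial P$ is closed. The function $P(t)+\kappa t^2/2$ is convex, so

$$P(t+\delta)\ge P(t)+g\delta-\tfrac\kappa2\delta^2\qquad\text{for }g\in\partial P(t).\tag{3}$$

Call $\beta$ *stationary* if $x_j^T(y-X\beta)\in\partial P(\beta_j)$ for every $j$. At such a point (3) gives

$$Q(\beta+\delta)-Q(\beta)\ge\tfrac12\|X\delta\|^2-\tfrac\kappa2\|\delta\|^2\qquad\text{for all }\delta\in\mathbb R^p.\tag{4}$$

A stationary point is therefore a minimum in the sense of MFH, and it minimizes $Q$ along each coordinate.

Write $r^k=y-X\beta^k$, $d^k=\beta^k-\beta^{k-1}$, and $\theta=(1-\kappa)/2$. Let $U$ be the strictly upper triangular part of $X^TX$.

*Lemma 1.* Each problem in (2) is strictly convex and has a unique solution. Moreover,

$$g^k:=X^Tr^k+Ud^k\quad\text{satisfies}\quad g_j^k\in\partial P(\beta_j^k)\ \text{ for all }j,\tag{5}$$

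$$Q(\beta^{k-1})-Q(\beta^k)\ge\theta\|d^k\|^2.\tag{6}$$

*Proof.* The criterion in (2) is $\theta u^2$ plus a convex function, which gives the first claim. Just after the $j$th update the residual is $r^k+\sum_{i>j}x_id_i^k$. Its inner product with $x_j$ is $g_j^k$, so (5) is the optimality condition for that update. Undoing the update changes the loss by $g_j^kd_j^k+\frac12(d_j^k)^2$. By (3) it changes the penalty by at least $-g_j^kd_j^k-\frac\kappa2(d_j^k)^2$. Adding these and summing over $j$ gives (6). ∎

Since $P\ge\rho(0)$, it follows that $r^k$ is bounded, that $Q(\beta^k)$ decreases to a finite limit $Q_\infty$, and that $d^k\to0$. By (5), every limit point of $\beta^k$ is stationary.

## 3. CONVERGENCE ANALYSIS

*Theorem 1.* For every admissible penalty, all data, and every starting point, the sequence $\beta^k$ is bounded and all its limit points are stationary.

*Theorem 2.* For an admissible penalty, $\beta^k$ converges to a stationary point from every starting point in each of the following cases.

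(a) $\rho$ is piecewise quadratic with finitely many pieces, as for MC+, SCAD, and the LASSO. The convergence is then geometric.

(b) $\rho$ is convex. The limit is then a global minimizer.

(c) $\rho(t)=c\log(1+\gamma t)$ with $c,\gamma>0$.

(d) $\rho$ is twice differentiable on $(0,\infty)$, $n\ge3$, and $(X,y)$ lies outside a null set determined by $\rho$.

In (d) we use Lebesgue measure for $y$, and surface measure on the centered unit vectors for each column of $X$. Of the four penalty families studied by MFH, cases (a) and (c) cover every admissible member.

Boundedness is proved in Appendix A.1, and cases (c) and (d) in Appendix A.2. Only (d) relies on Appendix A.1.

### 3.1 Piecewise-Quadratic Penalties

*Proof of Theorem 2(a).* Cut the real line at $0$ and at the knots of $P$. This partitions it into finitely many points and open intervals. Products of these pieces partition $\mathbb R^p$ into finitely many *cells*.

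Fix a cell that the sequence visits infinitely often, and let $J$ index the coordinates that range over intervals. On this cell $Q(\beta)=q(\beta_J)$, where $q$ is a polynomial of degree at most two on $\mathbb R^J$. At each visit, (5) says that

$$\nabla q(\beta^k_J)=(Ud^k)_J.$$

The right side tends to zero, and the range of the affine map $\nabla q$ is closed. Hence $\nabla q(z^*)=0$ for some $z^*\in\mathbb R^J$, which need not correspond to a point of the cell. If $H^+$ is the pseudoinverse of the Hessian of $q$, then

$$q(z)-q(z^*)=\tfrac12\nabla q(z)^TH^+\nabla q(z)\qquad\text{for all }z.$$

Thus $|Q(\beta^k)-q(z^*)|\le C\|d^k\|^2$ at each visit, for a constant $C$. Letting $k\to\infty$ along the visits shows that $q(z^*)=Q_\infty$. (If $J$ is empty, $q$ is constant and the same conclusions hold.)

For large $k$, the iterate $\beta^k$ lies in one of these finitely many cells. Take the largest of their constants $C$ and put $e_k=Q(\beta^k)-Q_\infty\ge0$. By (6),

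$$e_k\le C\|d^k\|^2\le\frac C\theta\,(e_{k-1}-e_k).$$

So $e_k\le\frac{C}{C+\theta}\,e_{k-1}$ for large $k$, and $\|d^k\|\le(e_{k-1}/\theta)^{1/2}$ decays geometrically. Therefore $\beta^k$ converges geometrically, and its limit is stationary. ∎

### 3.2 From Residuals to Coefficients

For other penalties we first control the residuals, and then rule out drift in the null space of $X$. From (5) and $X^TX=I+U+U^T$,

$$Xv=0\quad\Longrightarrow\quad v^TUd^k=v^Tg^k\quad\text{and}\quad v^TUv=-\tfrac12\|v\|^2.\tag{7}$$

*Lemma 2.* If $\beta^k$ is bounded and the stationary points have only countably many distinct residuals, then $\beta^k$ converges.

*Proof.* A real sequence whose increments tend to zero accumulates at every point between its lower and upper limits. Applying this to each coordinate of $r^k$, which has only countably many limit points, we see that $r^k$ converges to some $r$.

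Now apply the same fact to $\beta_j^k$. Let $I_j=(\liminf_k\beta_j^k,\ \limsup_k\beta_j^k)$, a possibly empty open interval. By (5), $x_j^Tr\in\partial P(t)$ for all $t\in I_j$. So $P$ is affine on $I_j$, and

$$g_j^k=x_j^Tr\qquad\text{whenever }\beta_j^k\in I_j.\tag{8}$$

Choose a limit point $\bar\beta$ for which $J=\{j:\bar\beta_j\in I_j\}$ is maximal, and suppose that $\beta^k\not\to\bar\beta$. Take $\varepsilon>0$ so small that

- $\|\beta^k-\bar\beta\|>\varepsilon$ infinitely often;
- $[\bar\beta_j-2\varepsilon,\bar\beta_j+2\varepsilon]\subset I_j$ for $j\in J$;
- every nonempty $I_j$ is longer than $\varepsilon$.

From each term of a subsequence tending to $\bar\beta$, follow the iterates until their distance from $\bar\beta$ first exceeds $\varepsilon$. Since $d^k\to0$, the exit points accumulate at some $\bar\beta+v$ with $\|v\|=\varepsilon$. Both limit points have residual $r$, so $Xv=0$. For $j\notin J$, maximality forces each of $\bar\beta_j$ and $\bar\beta_j+v_j$ to be the lower or upper limit of $\beta_j^k$. The choice of $\varepsilon$ then gives $v_j=0$.

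At every step of a sufficiently late excursion, (7) and (8) give $v^TUd^k=v^TX^Tr=0$. Summing over the excursion and passing to the limit yields $v^TUv=0$. This contradicts (7). ∎

*Proof of Theorem 2(b).* If $\rho$ is constant, convergence follows from (a). Otherwise $\rho(t)\to\infty$, so (6) bounds the iterates. We may take $\kappa=0$ in (4), so all stationary points are global minimizers and share one residual. Lemma 2 applies. ∎

## 4. WHAT CAN GO WRONG

### 4.1 The Limit May Be a Saddle Point

"Stationary" cannot be strengthened to "local minimizer" in the usual sense. Take MC+ with $\lambda=1$ and $\gamma=2$, so that $\rho(t)=t-t^2/4$ on $[0,2]$. Let $p=2$, $x_1^Tx_2=3/4$, and $x_1^Ty=x_2^Ty=9/4$. Then $(1,1)$ is stationary, hence fixed by (2). However,

$$Q(1+s,1-s)=Q(1,1)-s^2/4\qquad\text{for }|s|\le1.$$

Smoothing the knot at $2$ does not affect this saddle.

### 4.2 The Limit May Not Exist

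*Theorem 3.* There are a concave $\rho\in C^\infty[0,\infty)$ with $\rho'$ nonnegative and bounded and $\inf\rho''>-1$, a standardized $7\times6$ design of full column rank, a response, and a starting point for which the limit points of (2) form a nondegenerate arc.

Theorem 4 of MFH therefore fails, whichever meaning is given to "minimum." Like SCAD, the penalty $\rho$ in the example is linear near zero and eventually constant.

The construction is in Appendix A.3. Two coordinates approach their limits monotonically, while the ratio of their distances from those limits oscillates. The other four coordinates track this ratio and never settle.

## 5. OTHER METHODS OF PROOF

Tseng (2001) and Breheny and Huang (2011) give results on stationarity of limit points. Lin and Lv (2013, theorem 3) state boundedness for concave penalties with a related quadratic loss. Lemma 1 is not new: (6) is the descent inequality of MFH, and (5) appears in Jiao et al. (2021).

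*Nonconvex Penalties.* The closest result to Theorem 2(a) is that of Jiao et al. They combine (5) and (6) with the abstract convergence theorem of Attouch, Bolte, and Svaiter (2013), and with the theorem of Li and Pong (2018) that $Q$ has KL exponent $1/2$. The latter rests on error bounds and a calculus for minima of finitely many functions. Jiao et al. assume that a limit point exists, and ask whether this can be removed. Theorem 2(a) removes it. Case (c) is also within reach of KL theory.

Getting a geometric rate from descent and a gradient inequality goes back to Polyak (1963). Luo and Tseng (1992) use an error bound in the same way for indefinite quadratics on polyhedra, and Li and Pong treat $Q$ one quadratic piece at a time. Our simplification is to use relatively open cells and to let $z^*$ fall outside its cell. No inequality constraints remain, so a pseudoinverse identity replaces the error bound. That identity is global, so neither localization nor a limit point is needed.

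*Convex Penalties.* Convergence with nonunique minimizers was proved by Luo and Tseng (1991) for symmetric monotone complementarity problems, and by Khare and Rajaratnam (2014) for $\ell_1$ penalties. The latter also stress that square-summable steps are insufficient. The definiteness in (7) is a classical tool for Gauss–Seidel iterations.

*Counterexamples.* Powell (1973) and Bolte and Pauwels (2022) give nonconvergent examples of coordinate descent, and Absil, Mahony, and Andrews (2005) give smooth examples for gradient methods. From this literature we borrow the idea of fitting an infinitely flat function to a prescribed trajectory. The additional difficulty here is that the objective must have the form (1).

## APPENDIX A

### A.1 Proof of Theorem 1

Only boundedness remains. Suppose it fails. Choose a maximal nonempty set $J$ such that $\mu_k=\min_{j\in J}|\beta_j^k|$ is unbounded. There is a $B>0$ such that $\mu_k>B$ implies $|\beta_j^k|\le B$ for all $j\notin J$, since otherwise $J$ could be enlarged.

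Let $V=\{v:Xv=0,\ v_{J^c}=0\}$. The distance from a point to the kernel of a linear map is at most a constant times the norm of its image. As $X\beta^k$ is bounded, there is a $C$ such that

$$\mu_k>B\quad\Longrightarrow\quad\operatorname{dist}(\beta^k,V)\le C.\tag{A.1}$$

*Case 1: $\rho'=0$ on $(B,\infty)$.* Suppose $\mu_i>B$ for $l\le i\le k$. Write $\beta^k-\beta^l=v+e$ with $v\in V$ and $\|e\|\le2C$. Since $v^Tg^i=0$ for these $i$, (7) gives

$$0=v^TU(v+e)=-\tfrac12\|v\|^2+v^TUe.$$

Hence $\|\beta^k-\beta^l\|\le C':=4C\|U\|+2C$. Now choose $l$ with $\mu_l>B+C'+\sup_i\|d^i\|$. By induction, $\mu_k>B$ and $\|\beta^k-\beta^l\|\le C'$ for all $k\ge l$. This contradicts unboundedness.

*Case 2: $\rho'>0$ on some interval $[T,T+\eta]$ with $T>B$ and $\eta>0$.* Take a subsequence along which $\mu_k\to\infty$, the signs $s_j$ of $\beta_j^k$ for $j\in J$ are constant, and $\beta^k/\|\beta^k\|\to w$. Then $s_jw_j\ge0$ on $J$, and $w\in V$ by (A.1). Projecting a late term of the subsequence onto $V$ gives a $v\in V$ with $s_jv_j>0$ for all $j\in J$.

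Whenever $\beta_J^k$ has the signs $s_j$, (7) gives

$$\sum_{j\in J}|v_j|\,\rho'(|\beta_j^k|)=v^TUd^k.$$

The right side tends to zero. So for large such $k$, no $|\beta_j^k|$ with $j\in J$ lies in $[T,T+\eta]$. The steps are eventually shorter than $\eta$. Thus once $\min_{j\in J}s_j\beta_j^k>T+\eta$ at a late term of the subsequence, this inequality holds at every later iterate.

From then on $w^TUd^k=w^Tg^k\ge0$, so $w^TU\beta^k$ is bounded below. Dividing by $\|\beta^k\|$ along the subsequence gives $w^TUw\ge0$. Since $\|w\|=1$, this contradicts (7). ∎

### A.2 Proofs of Theorem 2(c) and 2(d)

The iterates are bounded, in (c) because $\rho(t)\to\infty$ and in (d) by Theorem 1. By Lemma 2, it suffices to show that the stationary points with a given nonempty support $J$ have countably many residuals.

*Proof of (c).* Fix the signs $s_j$ of $\beta_j$ on $J$. Put $w=\beta_J+s/\gamma$ and $y'=y+X_Js/\gamma$. The residual is $y'-X_Jw$, and $P'(\beta_j)=c/w_j$. Stationarity therefore implies

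$$w_j\,x_j^T(y'-X_Jw)=c,\qquad j\in J.\tag{A.2}$$

For any *complex* solution, multiply (A.2) by $\bar w_j/w_j$ and sum over $j$. This gives $\|X_Jw\|^2\le\|y'\|\,\|X_Jw\|+cp$. So each coordinate of $X_Jw$ is bounded on the complex solution set.

By Chevalley's theorem, the image of a complex algebraic set under a polynomial map to $\mathbb C$ is finite or has finite complement (Harris 1992, lecture 3). Hence $X_Jw$ takes finitely many values. ∎

*Proof of (d).* Let $L$ be the space of centered vectors and $S$ its unit sphere. Centering $y$ does not change (2), so take $y\in L$. Designs with two parallel columns form a null set, because $n\ge3$. Let $O\subset S^p\times L$ be the open set of pairs $(X,r)$ with $r\ne0$ and no two columns parallel.

The functions $x_j^Tr$, $j\in J$, have independent differentials on $O$. Indeed, only the $j$th involves $x_j$, and its derivative in $x_j\in S$ is nonzero unless $x_j$ is parallel to $r$. That happens for at most one $j$, and the derivative of that function in $r$ is nonzero. Hence $O$ is covered by countably many smooth charts with coordinates $(g,\eta)$, where $g=X_J^Tr$.

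In each chart substitute $g_j=P'(\beta_j)$ with $\beta_j\neq0$, and consider the map

$$(\beta_J,\eta)\longmapsto(X,\ r+X_J\beta_J).$$

It is differentiable on an open set, and its source and target have equal dimension. The critical values of such a map form a null set; this form of Sard's theorem does not require a continuous derivative (Varberg 1966). Any other value $(X,y)$ has isolated, hence countably many, preimages. Over all charts, these preimages account for every stationary point with support $J$ and nonzero residual. The zero residual adds at most one more value. ∎

### A.3 Proof of Theorem 3

*Step 1: An auxiliary criterion.* Take variables $z=(t,u,a_+,a_-,b_+,b_-)$, updated in that order. Write $T=t+7u$ and $W=t+u$, and let

$$E=\sum_\pm\Big(\tfrac13a_\pm^3+\tfrac23b_\pm^{3/2}-a_\pm b_\pm\Big)-T(a_+-a_-)+W(b_+-b_-)+TW+f_1(t)+f_2(u),$$

where $f_1$ and $f_2$ will be chosen in Step 3. With $F=W-(a_+-a_-)$ and $G=T+(b_+-b_-)$, the partial derivatives are

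$$\begin{aligned}
\partial_tE&=F+G+f_1'(t),&\qquad\partial_{a_\pm}E&=a_\pm^2-b_\pm\mp T,\\
\partial_uE&=7F+G+f_2'(u),&\partial_{b_\pm}E&=\sqrt{b_\pm}-a_\pm\pm W.
\end{aligned}$$

*Step 2: The trajectory.* For large real $k$ define

$$\sigma_k=\frac1{\log k},\qquad m_k=2+\sin(\log\log\log k),\qquad s_k=\big(\sigma_{k-1}^2+m_{k-1}^2-m_k^2\big)^{1/2}.$$

The radicand is positive for large $k$, since $m_k-m_{k-1}=O(1/k)$. Define $z^k$ by

$$a_\pm^k=m_k\pm s_k,\qquad b_\pm^k=(m_k\mp\sigma_k)^2,$$

$$T_k=2m_ks_k+2m_{k-1}\sigma_{k-1},\qquad W_k=s_k+\sigma_k,$$

so that $t_k=(7W_k-T_k)/6$ and $u_k=(T_k-W_k)/6$. Substitution gives

$$(a_\pm^k)^2-b_\pm^{k-1}=\pm T_k,\qquad\sqrt{b_\pm^k}-a_\pm^k=\mp W_k.$$

Thus each of the last four updates from $z^{k-1}$ to $z^k$ makes the corresponding partial derivative of $E$ exactly zero.

*Step 3: The first two updates.* Say that a smooth function of large real $k$ has *order* $\alpha$ if its $i$th derivative is $O(k^{\alpha-i+\epsilon})$ for all $i\ge0$ and $\epsilon>0$. Orders add under multiplication. Differentiating, or taking the difference of the values at $k$ and $k-1$, lowers the order by one. Write $\phi\approx\psi$ if $\phi-\psi$ has order $-1$.

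The functions $\sigma$, $1/\sigma$, and $m$ have order $0$. Hence $s^2/\sigma^2\approx1$, and the chain rule gives $s\approx\sigma$. Consequently

$$W\approx2\sigma\approx a_+-a_-,\qquad T\approx4m\sigma=b_--b_+,$$

$$t\approx\tfrac13\sigma(7-2m),\qquad u\approx\tfrac13\sigma(2m-1).$$

All six coordinates have order $0$. So $F\approx0$ and $G\approx0$, whichever of the indices $k$ and $k-1$ is used for each coordinate. Since $\sigma m'=o(|\sigma'|)$, we also have

$$\frac{dt_k}{dk}=-\frac{7-2m_k+o(1)}{3k\log^2k},\qquad\frac{du_k}{dk}=-\frac{2m_k-1+o(1)}{3k\log^2k}.$$

As $1\le m_k\le3$, both $t_k$ and $u_k$ eventually decrease strictly to zero. These two derivatives have order $-1$ and magnitude at least $1/(4k\log^2k)$ for large $k$. By the quotient rule, their reciprocals have order $1$.

Let $\phi(k)$ be the value of $F+G$ at $(t_k,u_{k-1},a_\pm^{k-1},b_\pm^{k-1})$. Define $f_1'(t_k)=-\phi(k)$ for all large real $k$, and $f_1'=0$ on $(-\infty,0]$. Then

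$$f_1^{(i+1)}(t_k)=-\Big(\frac1{dt_k/dk}\,\frac d{dk}\Big)^i\phi(k),\qquad i\ge0.$$

The operator in parentheses preserves order, so each of these functions has order $-1$ and tends to zero. Hence $f_1'$ is $C^\infty$ near $0$ and vanishes there to infinite order.

Define $f_2'$ in the same way from $u_k$ and the value of $7F+G$ at $(t_k,u_k,a_\pm^{k-1},b_\pm^{k-1})$. Now each of the six updates makes the corresponding partial derivative of $E$ zero.

*Step 4: Conversion to a regression problem.* We can write

$$E(z)=\tfrac12z^TMz+\sum_{j=1}^6h_j(z_j),$$

where $M$ is symmetric with zero diagonal. The functions $h_j$ are $t^2+f_1(t)$, $7u^2+f_2(u)$, $\frac13a_\pm^3$, and $\frac23b_\pm^{3/2}$. For small $\epsilon>0$, they are smooth with $h_j''>0$ near the box

$$\prod_jI_j=[0,\epsilon]^2\times[\tfrac12,4]^2\times[\tfrac14,16]^2.$$

This box contains $z^k$ and the intermediate points of each sweep for all large $k$.

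Choose $K$ so large that $I+M/K$ is positive definite and $h_j''<K$ on $I_j$ for each $j$. The centered vectors in $\mathbb R^7$ form a six-dimensional space, so there is a centered $7\times6$ matrix $X$ with $X^TX=I+M/K$. Its columns are independent and have unit length.

Choose $c\in\mathbb R^6$ so that the intervals $c_j+I_j$ are disjoint subsets of $(0,\infty)$. Using smooth cutoffs, choose a $C^\infty$ function $\omega$, compactly supported in $(0,\infty)$, with $0\le\omega<1$ and

$$\omega(c_j+\zeta)=1-h_j''(\zeta)/K\qquad\text{for }\zeta\in I_j.$$

Set $\rho(0)=0$ and $\rho'(\tau)=\int_\tau^\infty\omega$. Then $\rho''=-\omega$, so $\rho$ has all the properties stated in the theorem.

On the box, the Hessian of $z\mapsto Q(c+z)$ is

$$I+M/K-\operatorname{diag}\big(1-h_j''(z_j)/K\big)=\nabla^2E(z)/K.$$

So $\nabla Q(c+z)-\nabla E(z)/K$ is constant there. Since $X^T$ is onto, we can choose $y$ to make this constant zero.

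By Lemma 1, a zero of the relevant partial derivative is the unique solution of (2). Therefore $\beta^k=c+z^k$, for integers $k\ge k_0$ with $k_0$ large, is the coordinate-descent sequence started at $c+z^{k_0}$.

Finally, $\log\log\log k$ tends to infinity with increments tending to zero, so $m_k$ accumulates at every point of $[1,3]$. The limit points of $\beta^k$ are exactly

$$c+(0,0,m,m,m^2,m^2),\qquad1\le m\le3.\qquad∎$$
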